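# Complexity of the Description Logic $\mathcal{ALCM}$ with Meta-modelling of Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Description Logic $\mathcal{ALCM}$ so that an individual can be equated with a role as well as with a concept, keeping its semantics of well-founded sets of bounded rank. A role is a set of ordered pairs, and the complexity of consistency turns out to depend on what an ordered pair is. With primitive pairs the problem is ExpTime-complete, even in the presence of inverse roles and qualified number restrictions. With Kuratowski pairs it is NExpTime-complete, and it becomes Ackermann-hard when inverse roles and number restrictions are added.

## 1 Introduction

This work concerns the meta-modelling of Motz, Rohrer and Severi [1,2]. Their axiom $a=_m A$ says that the individual $a$ is, literally, the set of instances of the concept $A$. Martínez, Rohrer and Severi [3] proved that these axioms cost nothing in $\mathcal{ALC}$: consistency in the resulting logic $\mathcal{ALCM}$ is still ExpTime-complete.

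One ontology may also treat as an individual what another treats as a *role*. We therefore allow axioms $a=_m R$ with the same semantics, call the logic $\mathcal{ALCM}_r$, and ask whether meta-modelling is still free.

In ordinary description logics it is irrelevant how ordered pairs are defined. Here pairs can become elements of the domain, and they can coincide with sets named by meta-modelling axioms. There are two standard choices. Pairs can be *primitive* objects, different from all sets, or they can be the *Kuratowski* sets $\{\{x\},\{x,y\}\}$. Only the second choice leaves the universe of [3] unchanged.

We obtain three results.

1. With primitive pairs, consistency is ExpTime-complete for $\mathcal{ALC}$ and for its extension $\mathcal{ALCIQ}$ by inverse roles and qualified number restrictions.
2. With Kuratowski pairs, consistency for $\mathcal{ALCIQ}$ is Ackermann-hard. We do not know whether it is decidable.
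3. Our main result is that, with Kuratowski pairs, consistency in $\mathcal{ALCM}_r$ is NExpTime-complete. With nominals ($\mathcal{ALCO}$), it is NExpTime-complete for both kinds of pairs.

| Base logic | Primitive pairs | Kuratowski pairs |
|---|---|---|
| $\mathcal{ALC}$ | ExpTime-complete | NExpTime-complete |
| $\mathcal{ALCO}$ | NExpTime-complete | NExpTime-complete |
| $\mathcal{ALCIQ}$ | ExpTime-complete | Ackermann-hard |

Thus, for one and the same language, the definition of ordered pair can decide between exponential time and the absence of any primitive recursive algorithm.

## 2 Meta-modelling of Roles for Re-using Ontologies

We continue the hydrography example of [3]. Suppose that three ontologies describe the meeting of two rivers by a role $\mathit{flowsInto}$, a concept $\mathit{Confluence}$ and an individual $\mathit{confluence}$, respectively. They are integrated by the axioms
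$$\mathit{confluence}=_m \mathit{flowsInto},\qquad \mathit{confluence}=_m \mathit{Confluence}.$$
The instances of $\mathit{Confluence}$ are then the pairs in $\mathit{flowsInto}$, and each of them can have properties of its own.

**Example 1.** Add $\mathit{flowsInto}(\mathit{queguay},\mathit{uruguay})$ and $\mathit{Confluence}\sqsubseteq\exists \mathit{flowsInto}.\top$. Every confluence is now the first component of another one, so confluences occur at unboundedly many levels. The knowledge base is inconsistent, although it forces no membership cycle.

**Example 2.** Add instead $\mathit{river}=_m \mathit{River}$ and, by mistake, $\mathit{Confluence}(\mathit{river})$. With primitive pairs this is inconsistent, because a set is not a pair. With Kuratowski pairs it is consistent, and it implies that there are at most two rivers.

A complete reasoner for an untyped semantics has to handle the second example too. Corollary 1 shows that, in $\mathcal{ALCIQ}$, such coincidences are the only source of disagreement about consistency.

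## 3 The Description Logic $\mathcal{ALC}$ and Its Extensions

We use the standard syntax and semantics [4]. The letters $\mathcal O$, $\mathcal I$ and $\mathcal Q$ stand for nominals $\{a\}$, inverse roles $R^-$ and number restrictions ${\geq}k\,R.C$. Tboxes contain general concept inclusions. Aboxes contain statements $C(a)$, $R(a,b)$, $a=b$ and $a\neq b$. We rely on the following known results.

**Theorem 1.**

1. *Consistency of a knowledge base is ExpTime-hard for $\mathcal{ALC}$ [5] and in ExpTime for $\mathcal{ALCIQ}$ [6].*
2. *Given tiles with horizontal and vertical compatibility relations, and a word of $k$ tiles, it is NExpTime-hard to decide whether the $2^k\times2^k$ torus has a tiling whose first row begins with that word [7,8].*
3. *Consider a finite automaton with counters over $\mathbb N$, each of whose transitions increments or decrements one counter. It is Ackermann-hard, and so not primitive recursive, to decide whether some run leads from a state $q_0$ to a state $q_f$ with all counters zero at both ends [9,10].*

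In item 3 we may assume that $q_f\ne q_0$ and that no transition leaves $q_f$.

## 4 The Description Logic $\mathcal{ALCM}_r$

**Definition 1 (Pairs and levels).** Let $S_0$ be a non-empty set of atoms.

- With *Kuratowski pairs*, $\langle x,y\rangle=\{\{x\},\{x,y\}\}$ and $S_{k+1}=S_k\cup\mathcal P(S_k)$.
- With *primitive pairs*, $\langle x,y\rangle$ is neither an atom nor a set, it determines $x$ and $y$, and $S_{k+1}=S_k\cup\mathcal P(S_k)\cup(S_k\times S_k)$.

The *rank* of $x$ is the least $k$ with $x\in S_k$.

**Definition 2 (Knowledge base and model).** An *Mbox* $\mathcal M$ is a finite set of axioms $a=_m X$, where $X$ is a concept name or a role name. A knowledge base is a triple $\mathcal K=(\mathcal T,\mathcal A,\mathcal M)$. An interpretation $\mathcal I$ with domain $\Delta$ is a *model* of $\mathcal K$ if

1. $\Delta\subseteq S_k$ for some $S_0$ and $k$;
2. $\mathcal I$ is a model of $(\mathcal T,\mathcal A)$;
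3. $a^{\mathcal I}=X^{\mathcal I}$ for every axiom $a=_m X$ of $\mathcal M$.

We write $\mathcal{ALCM}_r$, $\mathcal{ALCOM}_r$ or $\mathcal{ALCIQM}_r$ according to the language of $(\mathcal T,\mathcal A)$.

Throughout, $n$ is the size of $\mathcal K$, and we assume that $\mathcal K$ mentions an individual. A role is *named* if it occurs in $\mathcal M$.

Given a model, the *named sets* are the sets $X^{\mathcal I}$ with $X$ in $\mathcal M$. We write $P$ for the union of the interpretations of the named roles, and put $U=\Delta\cup P$. Ranks in $U$ are bounded. The *band* of $x\in U$ is the number of named sets whose rank is at most that of $x$. The band does not increase when we pass from an object to a member or component. It strictly decreases when we pass from a named set to a member.

## 5 Lower Bounds

We abbreviate by $A\doteq R$ the two axioms $e=_m A$ and $e=_m R$, where $e$ is a new individual. Put $O_0=O\sqcap B$ and $O_1=O\sqcap\neg B$, and let $\mathcal N$ consist of
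$$E\doteq Q,\qquad a=_m O,\qquad E(a),\qquad O_0(o_0),\qquad O_1(o_1).$$

**Lemma 1 (Two nominals).** *With Kuratowski pairs, $\mathcal N$ is consistent, and $O_b^{\mathcal I}=\{o_b^{\mathcal I}\}$ for $b=0,1$ in all its models.*

*Proof.* The set $O^{\mathcal I}$ belongs to $Q^{\mathcal I}$, so it is a pair and has at most two elements. These are $o_0^{\mathcal I}$ and $o_1^{\mathcal I}$. For a model, take atoms $\alpha\ne\beta$ and put $o_0=\{\alpha\}$, $o_1=\{\alpha,\beta\}$, $B=\{o_0\}$, $O=\langle\alpha,\beta\rangle$ and $E=Q=\{O\}$. The domain consists of $\alpha,\beta,o_0,o_1$ and the named sets. ∎

The models built below extend this one. Their domain consists of the objects mentioned and the named sets.

**Theorem 2.** *With Kuratowski pairs, consistency in $\mathcal{ALCM}_r$ is NExpTime-hard.*

*Proof.* Take an instance of Theorem 1(2). For $1\le j\le i\le 2k$ and $b\in\{0,1\}$, add to $\mathcal N$ the axioms $A^i_{j,b}\doteq R^i_{j,b}$ and
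$$\exists R^1_{1,b}.\top\sqsubseteq O_0,\qquad \exists R^i_{j,b}.\top\sqsubseteq A^{i-1}_{j,b}\ \ (j<i),\qquad \top\sqsubseteq\forall R^i_{i,b}.O_b .$$
For bit strings $w$, define $z_\varepsilon=o_0$ and $z_{wb}=\langle z_w,o_b\rangle$. By induction on $i=|w|\geq1$, the only possible instance of $A^i_{1,w_1}\sqcap\dots\sqcap A^i_{i,w_i}$ is $z_w$. Indeed, an instance is a pair, the last axiom fixes its right component, and the other two fix its left component.

We now add the usual polynomial-size $\mathcal{ALC}$ description of a torus by binary counters [8]. It says the following.

- A concept $G$ has an instance, and $G\sqsubseteq\exists H_1.G\sqcap\exists H_2.G$.
- Every instance of $G$ lies in exactly one of $A^{2k}_{j,0}$ and $A^{2k}_{j,1}$ for each $j$. This gives it two $k$-bit coordinates.
- The role $H_i$ increments the $i$-th coordinate modulo $2^k$ and preserves the other.
- Every instance of $G$ carries exactly one tile, in accordance with the compatibility relations and the initial word.

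In a model, the counters ensure that every position is realized. By the first paragraph it is realized only once, so the model determines a tiling. Conversely, given a tiling, interpret $A^i_{j,b}$ and $R^i_{j,b}$ as $\{z_w\mid |w|=i,\ w_j=b\}$, and place the tiled torus on the objects $z_w$ with $|w|=2k$. ∎

**Theorem 3.** *With Kuratowski pairs, consistency in $\mathcal{ALCIQM}_r$ is Ackermann-hard.*

*Proof.* Take an instance of Theorem 1(3). As in [11], we match each decrement with an earlier increment. Add to $\mathcal N$ the axioms $A\doteq R$ and $A_\tau\doteq R_\tau$ for all transitions $\tau$. State that $A$ is the disjoint union of the $A_\tau$ and is disjoint from $O$.

Let $C_q$ be the union of the $A_\tau$ such that $\tau$ enters $q$, together with $O_0$ if $q=q_0$. Let $I_c$ be the union of the $A_\tau$ such that $\tau$ increments $c$. Add the assertion $C_{q_f}(g)$ and the axioms
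$$\begin{array}{ll}
\exists R_\tau.\top\sqsubseteq C_q & \text{if $\tau$ leaves $q$},\\
\top\sqsubseteq\forall R_\tau.O_1 & \text{if $\tau$ is an increment},\\
\top\sqsubseteq\forall R_\tau.I_c & \text{if $\tau$ decrements $c$},\\
I_c\sqsubseteq{=}1\,R^-.\top & \text{for every counter $c$},\\
\top\sqsubseteq{\leq}1\,R.\top. &
\end{array}$$

In a model, every instance of $A$ is a pair whose left component is $o_0$ or an instance of $A$ of smaller rank. Since $R$ is functional and ranks are bounded, the instances of $A$ form a single finite chain
$$x_i=\langle x_{i-1},y_i\rangle\in A_{\tau_i}\qquad(1\le i\le m),\qquad x_0=o_0.$$
The transitions $\tau_1,\dots,\tau_m$ form a path from $q_0$. It ends in $q_f$, because $g$ is on the chain and no transition leaves $q_f$. The map $x_i\mapsto y_i$ is a bijection from the decrements of $c$ to the increments of $c$, and it decreases rank. So no counter becomes negative and all counters end at zero.

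Conversely, given a run, choose such bijections and define the chain by the same formula. ∎

With nominals, the statements $O_b(o_b)$ and $O\sqsubseteq\{o_0\}\sqcup\{o_1\}$ can replace $\mathcal N$. Hence $\mathcal{ALCOM}_r$ is also NExpTime-hard with primitive pairs.

## 6 An ExpTime Decision Procedure for Primitive Pairs

We combine the standard reification of relations [12,13] with an exponential bound on the number of levels.

**Theorem 4.** *With primitive pairs, consistency in $\mathcal{ALCM}_r$ and in $\mathcal{ALCIQM}_r$ is ExpTime-complete.*

*Proof.* By Theorem 1(1), it suffices to construct exponentially many $\mathcal{ALCIQ}$ knowledge bases of polynomial size, called *candidates*, such that $\mathcal K$ is consistent if and only if some candidate is.

*The candidates.* Treat the named roles as concept names. Introduce concept names $\mathit{Dom}$, $\mathit{Pair}$, $\mathit{Ind}$ and functional roles $l,r$ with range in $\mathit{Dom}$. Write all quantifiers using $\geq$ and $\neg$. For named $R$ put
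$$({\geq}k\,R.C)^*={\geq}k\,l^-.(R\sqcap\exists r.C^*),$$
and treat $R^-$ likewise with $l$ and $r$ exchanged. The map $^*$ commutes with the other constructors. Every candidate says the following.

- $\mathit{Pair}$ is the union of the named roles, and is equivalent to $\exists l.\top$ and to $\exists r.\top$. It contains no individual of $\mathcal M$.
- $\mathit{Dom}$ includes the individuals and concept names of $\mathcal K$, and the domains and ranges of its unnamed roles.
- $\mathit{Dom}\sqcap C^*\sqsubseteq D^*$ for every $C\sqsubseteq D$ in $\mathcal T$.
- The Abox holds, with $C^*(a)$ in place of $C(a)$. For named $R$, the assertion $R(a,b)$ becomes $R(e),l(e,a),r(e,b)$ with $e$ new.

Add an individual $e_{XY}$ for any two names $X,Y$ of $\mathcal M$, and let $N$ be the set of all individuals. A candidate is completed by the following choices.

(a) For all $a,b\in N$, assert $a=b$ or $a\ne b$. If $a=_m X$ and $b=_m Y$, add $X\equiv Y$ in the first case. In the second case, put $e_{XY}$ in the symmetric difference of $X$ and $Y$.

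(b) For $a\in N$, assert $\mathit{Ind}(a)$. For $s\in\{l,r\}$, assert either $(\forall s.\neg\mathit{Ind})(a)$ or $s(a,b)$ for some $b\in N$. Individuals that receive equal $l$-values and equal $r$-values must be declared equal.

(c) Polynomially many new concept names encode a number $c(x)$ in binary. State that $c$ strictly decreases along $l$ and $r$, which is expressible because these roles are functional. For each $a=_m X$, fix the value $c(a)$ and state that all instances of $X$ have smaller values.

*Unravelling.* An *edge* of an interpretation is a triple $(x,s,y)$, where $s$ is a role or inverse role relating $x$ to $y$. The unravelling is a forest whose roots are the elements denoted by $N$, with all edges between them retained. Each edge from a root to a non-root labels a child of that root. A node labelled $(x,s,y)$ is an $s$-successor of its parent and a copy of $y$. It has one child for each edge leaving $y$ other than $(y,s^-,x)$.

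Colour each element by the subconcepts of the candidate that it satisfies. The neighbours of a node correspond bijectively to the edges leaving the element that it copies. So, by induction on concepts, colours are preserved. This remains true if each label, when created, is replaced by an edge of the same *sort*, meaning the same $s$ and the same colours at both ends.

*From a candidate to $\mathcal K$.* Unravel a model of a candidate. If two different $\mathit{Pair}$-nodes had the same $l$-value and the same $r$-value, the four edges would form a closed trail. All nodes on it would be roots, which (b) excludes.

Define $\mathsf{set}$ by recursion on $c$. It sends a $\mathit{Pair}$-node to the pair of the images of its two values. It sends $a$, for $a=_m X$, to the set of images of the instances of $X$. It sends all other nodes to distinct atoms. By induction, using (a) and the previous paragraph, $\mathsf{set}$ is injective. Its values have bounded rank, and the image of $\mathit{Dom}$ carries a model of $\mathcal K$.

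*From $\mathcal K$ to a candidate.* Given a model of $\mathcal K$, the set $U$ with its two projections satisfies the common part and suitable choices for (a) and (b). Include the band in the colour, and unravel using one fixed edge $(x,s,y)$ of each sort. For $s\in\{l,r\}$, choose $y$ of least rank. For $s\in\{l^-,r^-\}$, choose $y$ of greatest rank.

Along consecutive steps of a branch that use $l$ or $r$, the ranks of the copied elements strictly decrease, so no sort is repeated. The same holds for steps using $l^-$ or $r^-$, where ranks increase. A directed $l,r$-path in the forest first moves towards a root, then through distinct roots, and then away from the roots. Its length is therefore at most some $\ell$ that is exponential in a polynomial of $n$.

Let $c(x)$ be $(\ell+1)$ times the band of $x$, plus the length of the longest $l,r$-path from $x$. This satisfies (c). ∎

**Corollary 1.** *An $\mathcal{ALCIQM}_r$ knowledge base is consistent with primitive pairs if and only if it has a model with Kuratowski pairs in which no named set belongs to a named role.*

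*Proof.* The passage from $\mathcal K$ to a candidate used primitive pairs only to know that no named set lies in $P$. For the converse, add two disjoint copies of the forest before defining $\mathsf{set}$. Every named set is then empty or has at least three elements, so $\mathsf{set}$ is injective with Kuratowski pairs too. ∎

## 7 Saturated Frames for Kuratowski Pairs

From now on, pairs are Kuratowski pairs unless stated otherwise. We fix an $\mathcal{ALCOM}_r$ knowledge base $\mathcal K$ in negation normal form, so that $\mathcal T$ is a set of concepts that hold everywhere.

By Lemma 1, we can no longer copy elements freely. Moreover, if a named set is a pair $\langle x,y\rangle$, then its member $\{x,y\}$ may be a pair again, and so on to any depth. Frames keep track of these coincidences.

**Definition 3 (Frame).** A *frame* consists of a set $V$ of nodes, an injective partial function $\pi:V\times V\to V$, and a function $\mu$ from a set $\Lambda\subseteq V$ to the one- and two-element subsets of $V$.

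We call $\pi(x,y)$ the *pair node* at the *slot* $(x,y)$, with left and right *components* $x$ and $y$. The elements of $\mu(w)$ are the *members* of $w$, and $w\in\Lambda$ is a *singleton* or a *doubleton* according to their number. A *leaf* is a node outside $\Lambda$ that is not a pair node. We write $x\prec w$ if $x$ is a component or member of $w$.

The *links* form the least relation $\mapsto$ that contains $w\mapsto\mu(w)$ for $w\in\Lambda$ and is closed under the rule
$$\frac{u\mapsto\{x\}\qquad v\mapsto\{x,y\}}{\pi(x,y)\mapsto\{u,v\}}\quad\text{if $\pi(x,y)$ is defined.}\tag{K}$$
A slot $(x,y)$ is *critical* if the two premises hold for some $u,v$. We require:

- **(F1)** The $\prec$-chains have bounded length.
- **(F2)** If $w=\pi(x,y)\in\Lambda$, then $\mu(w)=\{u,v\}$ with $\mu(u)=\{x\}$ and $\mu(v)=\{x,y\}$.
- **(F3)** The links form an injective partial function.
- **(F4)** Apart from at most $n$ designated *roots* in $\Lambda$, every node of $\Lambda$ is a member of a pair node.

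By (F2), pair nodes in $\Lambda$ are at critical slots, and every link of a pair node is a conclusion of (K). Put $d=2n+3$.

**Lemma 2 (Coincidences are sparse).** *In every frame:*

1. *At most $n$ doubletons are not pair nodes, and at most $n$ doubletons are members of more than one pair node.*
2. *At most $3n$ nodes outside $\Lambda$ are members.*
3. *Every node occurs on the right of at most $d$ links. Hence it is the left entry of at most $d$ critical slots, and the right entry of at most $d$.*

*Proof.* (1) By (F2) and (F3), the member of a singleton pair node is a singleton. A doubleton pair node $w$ has one singleton member and one doubleton member; call the latter $\mathsf{next}(w)$. By (F1) and (F4), every doubleton lies on one of at most $n$ maximal $\mathsf{next}$-paths starting at roots. Only the last node of a path is not a pair node, and paths that meet coincide afterwards.

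(2) Let $x\notin\Lambda$ be a member. Take a maximal sequence $x=s_0,\dots,s_k$ with $\mu(s_{i+1})=\{s_i\}$. Then $s_k$ is a root or a member of a doubleton. In the second case, take the least $i$ such that $s_i$ is a member of a doubleton $w$. If $w$ were a pair node, then $i>0$ and $s_{i-1}$ would be a member of $\mathsf{next}(w)$. So in both cases some $s_i$ is a root or a member of a doubleton that is not a pair node. There are at most $3n$ such nodes, and $s_i$ determines $x$.

(3) Let $\delta(z)$ count the links to two-element sets containing $z$. Let $\delta_0(z)$ count those among them whose left side is not a pair node; the others are conclusions of (K) with $x\neq y$.

If $z\mapsto\{z'\}$, then $z$ can only play the part of $u$ in such a conclusion, so $\delta(z)\le\delta_0(z)+\delta(z')$. Otherwise it can only play the part of $v$, so $\delta(z)\le\delta_0(z)+2$. A chain $z\mapsto\{z'\}$, $z'\mapsto\{z''\},\dots$ is finite, because $z'\prec z$ or $z''\prec z$. Summing along it and using (1) gives $\delta(z)\le2n+2$. Finally, at most one node is linked to $\{z\}$. ∎

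We now label frames. A *type* is a set whose elements are taken from $\top$, the subconcepts of $\mathcal K$ (including the concept names of $\mathcal M$), the named roles and the individuals, together with a *band* in $\{0,\dots,n\}$. The number $\theta$ of types is $2^{O(n)}$.

We write $t\to_R t'$ if both types contain $\top$ and $C\in t'$ whenever $\forall R.C\in t$. A type $u$ *fits* $(t,t')$ if $t\to_R t'$ for all roles $R\in u$. Put $\kappa=5n+d+1$.

**Definition 4 (Plans and free types).** Let $\mathcal L$ assign a type to each node. A *plan* for a type $t$ is a function $p$ from a set of at most $n$ nodes, called *partners*, to types, such that

- $p(y)$ fits $(t,\mathcal L(y))$ for every partner $y$;
- for every $\exists R.C\in t$ with $R$ named, some partner $y$ has $C\in\mathcal L(y)$ and $R\in p(y)$.

The *free* types are defined inductively: a type is free if it labels at least $\kappa$ nodes and has a plan all of whose values are free.

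A pair of free type can be omitted from a frame and created later. Note that freeness depends only on how many nodes each type labels, counted up to $\kappa$.

We write $[X]$ for the set of nodes whose type contains $X$. A name $X$ of $\mathcal M$ is *small* if $[X]$ has one or two elements.

**Definition 5 (Saturated frame).** A *saturated frame* for $\mathcal K$ is a finite frame with a labelling $\mathcal L$ and, for each node $x$, a plan $p_x$ for $\mathcal L(x)$, satisfying the following conditions.

- **(S1)** If $\mathcal L(x)$ contains a concept or an individual, it includes $\mathcal T\cup\{\top\}$. It contains neither $\bot$ nor a concept together with its negation. It contains both conjuncts of its conjunctions and a disjunct of each of its disjunctions. It contains $a$ if it contains $\{a\}$, and omits $a$ if it contains $\neg\{a\}$. If it contains $\exists R.C$ with $R$ unnamed, then $\mathcal L(x)\to_R\mathcal L(y)$ for some $y\in[C]$.
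- **(S2)** For each individual $a$, the set $[a]$ consists of one node $\bar a$. These nodes satisfy the equalities and inequalities of $\mathcal A$. If $C(a)\in\mathcal A$, then $\bar a\in[C]$. If $R(a,b)\in\mathcal A$, then $\pi(\bar a,\bar b)\in[R]$ for named $R$, and $\mathcal L(\bar a)\to_R\mathcal L(\bar b)$ for unnamed $R$.
- **(S3)** For axioms $a=_m X$ and $b=_m Y$, we have $\bar a=\bar b$ if and only if $[X]=[Y]$. If $X$ is small, then $\mu(\bar a)=[X]$, and these nodes $\bar a$ are the roots. Otherwise $\bar a$ is a leaf.
- **(S4)** Every node whose type contains a role is a pair node. The type of $\pi(x,y)$ fits $(\mathcal L(x),\mathcal L(y))$.
- **(S5)** If $x\prec w$, the band of $x$ is at most that of $w$. If $a=_m X$ and $x\in[X]$, the band of $x$ is less than that of $\bar a$.
- **(S6)** For each partner $y$ of $x$, either $\pi(x,y)$ has type $p_x(y)$, or the slot $(x,y)$ is *reserved*. The latter means that $\pi(x,y)$ is undefined, the slot is not critical, and $p_x(y)$ is free.

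## 8 Correctness of Saturated Frames

**Theorem 5 (Correctness).** *With Kuratowski pairs, the $\mathcal{ALCOM}_r$ knowledge base $\mathcal K$ is consistent if and only if it has a saturated frame. In that case it has a finite model.*

The two directions are Lemmas 3 and 4.

### 8.1 Soundness

**Lemma 3.** *If $\mathcal K$ is consistent, then it has a saturated frame.*

*Proof.* Take a model. We first define a possibly infinite frame on $U$. Put $\pi(x,y)=\langle x,y\rangle$ when this pair is in $P$. The roots are the named sets with one or two elements. Let $\Lambda$ be the least set that contains the roots and, with each element of $\Lambda\cap P$, also its members.

By induction, every $w\in\Lambda$ is both an element of $U$ and a one- or two-element subset of $U$. Put $\mu(w)=w$. Every link $w\mapsto Y$ is then a true equality $w=Y$, which gives (F3). The other frame conditions are immediate.

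Label each $x\in U$ by its band and by the concepts, named roles and individuals true of it; elements outside $\Delta$ satisfy no concept. Fix at most $n$ *witnesses* $y$ for $x$, with $\langle x,y\rangle\in P$, such that assigning $\mathcal L(\langle x,y\rangle)$ to $y$ gives a plan for $\mathcal L(x)$.

*Choice of a finite part.* Call a type, and its elements, *rare* if it labels finitely many elements. For any other type $t$, let $\rho(t)$ be the greatest rank at which $t$ labels infinitely many elements.

Start with the rare elements, the pairs required by the Abox, and the pair nodes at critical slots with a rare right entry. Close this set under $\prec$-predecessors. The result is finite by Lemma 2(3) and (F1).

Now treat the non-rare types $t$ in order of decreasing $\rho(t)$. For each, add $\kappa$ new elements of type $t$ and rank $\rho(t)$, called *spares*, and close under predecessors again. Let $V$ be the final set. No spare is a component of a node of $V$: the earlier part was already closed, and later additions have no greater rank.

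The set $V$ includes $\Lambda$ and all rare elements, and it has at least $\kappa$ elements of every other type. So the restricted frame satisfies (S1)–(S5). For (S3), note that a named set that is empty or has more than two elements is not a pair. Slots critical in $V$ are critical in $U$.

*Non-rare types are free.* We use downward induction on $\rho(t)$. Only finitely many $z\in U$ are rare or have rank above $\rho(\mathcal L(z))$. Choose $x$ of type $t$ and rank $\rho(t)$ that is the left component of no such $z$. For every witness $y$ of $x$, the type $u$ of $\langle x,y\rangle$ is then non-rare and has $\rho(u)>\rho(t)$. So $u$ is free. Replacing the witnesses by distinct nodes of $V$ with the same types gives the required plan.

*Plans.* Let $x\in V$. Keep a witness $y$ as a partner if $\langle x,y\rangle\in V$ or $y$ is rare. Replace the other witnesses by distinct spares of the same types at non-critical slots, which is possible since $\kappa\ge n+d$. Keep the values of the plan. If $\langle x,y\rangle\notin V$, its type is non-rare and hence free. If in addition $y$ is rare, the slot is not critical, by the choice of $V$. This proves (S6). ∎

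### 8.2 Completeness

**Lemma 4.** *If $\mathcal K$ has a saturated frame, then it has a finite model.*

*Proof.* We first fill the reserved slots. At a reserved slot $(x,y)$, put a new pair node of type $p_x(y)$. Give it a plan whose values became free at an earlier stage of Definition 4.

The slot was not critical, so no link arises. In particular the new node occurs in no link, and the slots of its own plan are reserved. Its type already labelled at least three nodes, so it contains no individual and no small name. Hence the frame remains saturated. The process ends, because plans are finite and the stages decrease.

We now turn nodes into sets, adapting the function $\mathsf{set}$ of [1,3]:
$$\mathsf{set}(w)=\begin{cases}
\{\mathsf{set}(x)\mid x\in\mu(w)\}&\text{if }w\in\Lambda,\\
\langle\mathsf{set}(x),\mathsf{set}(y)\rangle&\text{if }w=\pi(x,y),\\
\{\mathsf{set}(x)\mid x\in[X]\}&\text{if $w=\bar a$ is a leaf and }a=_m X,\\
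\text{an atom of its own}&\text{otherwise.}
\end{cases}$$
The recursion is well-founded by (F1) and (S5). The first two clauses agree by (F2), and the third is unambiguous by (S3). We prove two claims by simultaneous induction on the rank of $\mathsf{set}(w)$.

(i) *If $\mathsf{set}(w)$ is the image of a set $Y$ of one or two nodes, then $w\mapsto Y$.*

By the induction hypothesis for (ii), each element of $\mathsf{set}(w)$ is the value of only one node. If $w\in\Lambda$, it follows that $Y=\mu(w)$. The node $w$ cannot be a leaf, since its name would then be small. If $w=\pi(x,y)$, then $Y=\{u,v\}$, where $\mathsf{set}(u)$ is the image of $\{x\}$ and $\mathsf{set}(v)$ is the image of $\{x,y\}$. The induction hypothesis and (K) give $w\mapsto Y$.

(ii) *If $\mathsf{set}(w)=\mathsf{set}(w')$, then $w=w'$.*

If one of the nodes is in $\Lambda$, use (i) and (F3). If both are pair nodes, apply the induction hypothesis to their components. The value of a leaf is an atom, is empty, or has at least three elements, so it is not a pair. If both are leaves, use the induction hypothesis and (S3).

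Let $\Delta$ be the image of $[\top]$. Interpret each concept name and named role $X$ as the image of $[X]$, and interpret $a$ as $\mathsf{set}(\bar a)$. An unnamed role $R$ relates $\mathsf{set}(x)$ to $\mathsf{set}(y)$ when $\mathcal L(x)\to_R\mathcal L(y)$. By (S4), named roles are relations on $\Delta$.

By induction on $C$, if $x\in[C]$ then $\mathsf{set}(x)$ is an instance of $C$. For a named role, the universal case uses (ii) and (S4), and the existential case uses (S6), since no slot is reserved any more. All other cases use (S1) and (ii). The Tbox, Abox and Mbox now hold by (S1), (S2) and (S3). As the frame is finite, $\Delta$ is a finite subset of some $S_k$. ∎

## 9 A NExpTime Decision Procedure for $\mathcal{ALCM}_r$

It remains to bound the size of a saturated frame. We show that a minimal frame consists of exponentially many special nodes joined by narrow paths, and that these paths are short.

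Take a saturated frame and a linear order $<$ on its nodes that extends $\prec$. *Mark* the first $\kappa$ nodes of each type (all of them if there are fewer), and the pair nodes required by (S2). The set $W$ of marked nodes has size at most $\kappa\theta+n$. It contains the nodes $\bar a$ and the members of the roots. Each unmarked node is preceded by $\kappa$ marked nodes of its type, which we call its *substitutes*.

Consider the saturated frames on subsets of these nodes that include $W$, keep the types, keep the pair nodes required by (S2) at their slots, and have $\prec$ contained in $<$. Choose one with the fewest nodes. Subject to this, minimize the number of occurrences of unmarked nodes as components or partners. We work in this *minimal frame*, and use three observations.

- Deleting unmarked nodes does not affect (S1)–(S3) or freeness.
- Replacing a component or member by an earlier node of the same type preserves (F1), (S4) and (S5).
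- Deleting a pair node outside $\Lambda$, or moving it to an empty non-critical slot, creates no link and no critical slot. This follows by induction on derivations by (K).

Call $x$ *heavy* if there are at least $4n+1$ pair nodes $\pi(x,y)\notin\Lambda$ with $y$ marked.

**Lemma 5.** *Let $y$ be unmarked. If $\pi(x,y)$ is a node outside $\Lambda$, or $(x,y)$ is reserved, then $x$ is heavy.*

*Proof.* For at least $\kappa-n-d=4n+1$ substitutes $y'$ of $y$, the slot $(x,y')$ is not critical and $y'$ is not a partner of $x$. If one of these slots were empty, we could move the pair node and the plan entry, whichever exist, from $(x,y)$ to $(x,y')$. This contradicts minimality. So all these slots hold pair nodes, which lie outside $\Lambda$ by (F2). ∎

Let $Z_0$ consist of

- the marked nodes and the members outside $\Lambda$;
- the pair nodes at critical slots with a marked entry;
- for every marked or heavy $x$, its partners $y$ and the corresponding nodes $\pi(x,y)$.

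**Lemma 6.** *Every node $z\notin\Lambda\cup Z_0$ is a component of a pair node $\mathsf{up}(z)\notin\Lambda$ whose other component is marked. Moreover, $|Z_0|=2^{O(n)}$.*

*Proof.* Since $z$ is not a member, (F2) shows that it is not a component of a node of $\Lambda$. If $z$ were a partner of some $x$, Lemma 5 would make $x$ heavy, and $z$ would be in $Z_0$. So $z$ is not a partner. There are three cases.

- Some $\pi(z,y)$ exists. Then $y$ is marked or $z$ is heavy, and either suffices.
- Some $\pi(x,z)$ exists. If $x$ is marked, we are done. Otherwise choose a substitute $x'$ of $x$ with $(x',z)$ not critical. Then $\pi(x',z)$ exists, since otherwise we could move $\pi(x,z)$ there.
- The node $z$ is not a component. We delete it, contradicting minimality. The only condition to check is (S6) when $z=\pi(x,y)$ and $y$ is a partner of $x$. Here $x$ is not heavy, as $z\notin Z_0$. So $y$ is marked by Lemma 5, and the slot is not critical, again as $z\notin Z_0$. The type of $z$ is free, because $z$ has $\kappa$ substitutes and all slots of its plan are reserved. Hence $(x,y)$ becomes a reserved slot.

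The map $\mathsf{up}$ is injective, since $z$ is the only unmarked component of $\mathsf{up}(z)$. So at most $|Z_0|$ nodes outside $\Lambda$ are not in its range. Let $h$ be the number of unmarked heavy nodes. Each of them is the left component of at least $4n$ pair nodes outside $\Lambda$ that are not in this range. Together with Lemma 2, this gives
$$4nh\ \le\ |Z_0|\ \le\ |W|+3n+2d|W|+2n(|W|+h).$$
Therefore $|Z_0|\le 2(1+2d+2n)|W|+6n$. ∎

Call a pair node outside $\Lambda$ *irregular* if it is not in the range of $\mathsf{up}$ or its slot is critical. There are at most $2|Z_0|$ such nodes. The set $Z$ of *special* nodes consists of $Z_0$, the irregular nodes, their components, the nodes in their links, and the doubletons counted in Lemma 2(1). Thus $|Z|=2^{O(n)}$.

Every non-special node $z$ has the following properties.

- **(P1)** If $z$ is a partner of $x$, then $\pi(x,z)\in\Lambda$. Every partner $y$ of $z$ is marked or has $\pi(z,y)\in\Lambda$.
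- **(P2)** If $z\in\Lambda$, it is a component only of nodes of $\Lambda$. Otherwise it is a component only of $\mathsf{up}(z)$.
- **(P3)** It occurs in no link other than those given by $\mu$.

Property (P1) follows from Lemma 5, since heavy nodes and their partners are special. The other two follow from the definition of irregular nodes.

**Lemma 7.** *There are at most $\theta|Z|$ non-special nodes outside $\Lambda$.*

*Proof.* From such a node, iterate $\mathsf{up}$ until a special node is reached. As $\mathsf{up}$ is injective, it suffices to show that no type repeats before this happens.

Suppose that $z$ and a later non-special node $z'$ of the sequence have the same type. Delete $\mathsf{up}(z),\dots,z'$. Put $z$ in place of $z'$ as a component of $\mathsf{up}(z')$, and give $z$ the plan of $z'$.

By (P1)–(P3), the nodes from $z$ to $z'$ are not partners, have only marked partners, occur in no link, and are components only of their successors in the sequence. A deleted node can therefore have served only the plan of its predecessor, and that plan has been deleted or replaced. The new plan of $z$ satisfies (S6) exactly as it did for $z'$. We obtain a smaller saturated frame, a contradiction. ∎

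**Lemma 8.** *The set $\Lambda$ has $2^{O(n^2)}$ nodes.*

*Proof.* The *fan* of a singleton $s$ consists of $s$ and all doubletons $v$ such that $\{s,v\}=\mu(w)$ for some pair node $w$. The frame conditions and Lemma 2 give the following facts.

- A fan has at most $d+1$ nodes, and the member of $s$ is a member of each of them.
- The members of a pair node of $\Lambda$ lie in a common fan.
- Every node lies in at most $d$ fans. A non-special node of $\Lambda$ lies in exactly one.

*Step 1: the fans form few paths.* Call a fan *plain* if none of its nodes is special, has a special member, or is a member of a special node. There are $2^{O(n)}$ non-plain fans.

Let $\Phi$ be a plain fan whose singleton has the member $x$, and let $f(\Phi)$ be the unique fan containing $x$. The doubletons of $\Phi$ are pair nodes with the member $x$. So all members of nodes of $\Phi$ lie in $f(\Phi)$. The arcs $\Phi\to f(\Phi)$ form a forest, because the $<$-least node of the fan decreases along them.

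Every node of a plain fan $\Phi$ is a member of some node $w$, by (F4). Each such $w$ lies in a unique fan, and if that fan is plain, it has an arc to $\Phi$. So a fan without incoming arcs is non-plain or contains a member of a node of a non-plain fan. There are $2^{O(n)}$ fans of these two kinds. Hence there are also only $2^{O(n)}$ fans with several incoming arcs.

Remove the fans of all three kinds. The remaining ones form $2^{O(n)}$ paths $\Phi_0,\dots,\Phi_m$ with $f(\Phi_{i+1})=\Phi_i$. It suffices to bound $m$.

*Step 2: the shape of a path.* For $i<m$, the nodes with a member in $\Phi_i$ are exactly those of $\Phi_{i+1}$. Let $x$ be the member of the singleton of $\Phi_{i+1}$. Sending $y\in\Phi_i$ to the node whose members are $\{x,y\}$ is a bijection $\Phi_i\to\Phi_{i+1}$, and it sends each node to a later one. Number the nodes of $\Phi_0$, and carry the numbers along these bijections. The number of the singleton of $\Phi_{i+1}$ then determines $\mu$ on $\Phi_{i+1}$.

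By (P2) and (F2), for $i\le m-2$ a pair node with a component in $\Phi_i$ lies in $\Phi_{i+2}$ and has both components in $\Phi_i$. By (P1), a node of $\Phi_i$ is a partner only of nodes of $\Phi_i$. Its own partners are either in $\Phi_i$, with the pair node present, or marked, with the slot reserved.

*Step 3: shortening a path.* The *profile* of $i$ consists of the types of the nodes of $\Phi_i$ and $\Phi_{i+1}$, listed by number, and the number of the singleton of $\Phi_{i+1}$. There are at most $(d+1)\theta^{2d+2}=2^{O(n^2)}$ profiles on the path.

Suppose that even indices $i<j\le m-3$ have the same profile. Let $g$ map $\Phi_j$ to $\Phi_i$ and $\Phi_{j+1}$ to $\Phi_{i+1}$, preserving numbers. Then $g$ preserves types, commutes with $\mu$ on $\Phi_{j+1}$, and satisfies $g(z)<z$.

Delete $\Phi_{i+2},\dots,\Phi_{j+1}$. Replace each $z\in\Phi_j\cup\Phi_{j+1}$ by $g(z)$ wherever it is a member or component of a surviving node. Give $g(z)$ the plan of $z$, with $g$ applied to its unmarked partners.

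By Step 2, no reference to a deleted node remains, and the slots that are newly filled have just been emptied. The properties of $g$ give (F1), (F2), (F4), (S4) and (S5).

For (F3), consider the new $\mu$ together with the old links of nodes outside $\Lambda$, which involve only special nodes. This is an injective function: the changed member sets lie in $\Phi_{i+1}$, and all nodes that previously had members there are deleted. It is also closed under (K). For a pair node in $\Lambda$, this follows from (F2) and injectivity. For a pair node outside $\Lambda$, the components are not on the path, so the premises are old links, and so is the conclusion. Hence this function contains all the new links, and (F3) holds.

For (S6), the transferred plans find their pair nodes at the transferred slots. A reserved slot with no entry on the path was non-critical before and remains so. A reserved slot with an entry on the path has a marked node as its other entry, by (P1), and no link has both on its right side.

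We have obtained a smaller saturated frame. So no such $i,j$ exist, and $m=2^{O(n^2)}$. ∎

**Theorem 6.** *With either kind of pairs, consistency in $\mathcal{ALCOM}_r$ is in NExpTime, and every consistent knowledge base has a finite model.*

*Proof.* Consider Kuratowski pairs. By Theorem 5 and Lemmas 6–8, $\mathcal K$ is consistent if and only if it has a saturated frame with $2^{O(n^2)}$ nodes. Guess such a frame. Compute its links by applying (K), rejecting as soon as (F3) fails. Compute the free types by iteration over the exponentially many plans. The remaining conditions can be checked directly.

For primitive pairs, repeat Sections 7–9 with $\Lambda=\emptyset$ and with no name counted as small. There are then no links. In Lemma 3, every named set is a leaf because it is not a pair. In Lemma 4, claim (i) is not needed, because atoms, sets and pairs are distinct by definition. The rest is unchanged. ∎

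Theorem 6 matches the lower bounds of Section 5 for these logics, which gives our main result.

**Corollary 2 (Complexity of $\mathcal{ALCM}_r$).** *Consistency in $\mathcal{ALCM}_r$ is NExpTime-complete with Kuratowski pairs and, by Theorem 4, ExpTime-complete with primitive pairs. Consistency in $\mathcal{ALCOM}_r$ is NExpTime-complete with either kind of pairs.*

## 10 Related Work

The Mboxes of [1–3] name only concepts. From that work we take the semantics, the transfer of equalities and inequalities from individuals to their extensions, and the recursive conversion of nodes into sets.

Roles can be individuals in the HiLog-style logics [14–16]. There the concept extension and the role extension of an object are separate, so naming a role does not turn its pairs into instances of a concept.

The closest result to Theorem 4 is the ExpTime-completeness of $\mathcal{DLR}^{\pm}$, due to Artale, Franconi, Peñaloza and Sportelli [13]. Their global objectification plays the part of $A\doteq R$, and our translation uses the same reification technique [12]. Their identifiers for tuples come from an arbitrary injection. They need not be well-founded or of bounded rank, and they cannot coincide with extensions of concepts.

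The need to preserve enough distinct terms while shrinking a model is familiar from set constraints [17]. Charatonik and Pacholski [18] proved that set constraints with projections are NExpTime-complete. Their terms are freely generated, whereas our frames must also handle named sets that occur inside pairs or are equal to pairs. In computable set theory, Cantone, Longo and Nicolosi Asmundo [19] derive an NP-complete description logic from a fragment with ordered pairs, and Cantone and Ursino [20] obtain NExpTime-completeness results for Boolean set theory with Cartesian products.

The torus counters in Theorem 2 follow Tobies [8]. The matching of counter operations in Theorem 3 follows Charatonik and Witkowski [11], with nested pairs taking the place of their linear order. That set-theoretic encodings have accidental consequences is an old observation, made prominent by Benacerraf [21]. We know of no earlier result in which such consequences change the complexity of a description logic.

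## 11 Conclusions and Future Work

Meta-modelling of roles leaves $\mathcal{ALC}$ and $\mathcal{ALCIQ}$ in ExpTime if pairs are primitive. With Kuratowski pairs it introduces nominals, and the complexity rises to NExpTime-complete and Ackermann-hard, respectively. By Corollary 1, a reasoner can keep Kuratowski pairs and recover the ExpTime bound by admitting only models in which no named set belongs to a named role.

The decidability of $\mathcal{ALCIQM}_r$ with Kuratowski pairs remains open. The moves of Section 9 change how often a node is used as a component, so they do not preserve number restrictions. Named transitive roles, which would be needed to extend the logic of [2], are also left for future work.
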